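\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact limit of robust accuracy for the worst-performing class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially trained models are far less accurate on their weakest class than on average. We determine how robust the weakest class can be in the Gaussian latent model. For $k$ balanced classes, a $\sigma$-Lipschitz generator and attack radius $\eps$, the largest worst-class accuracy over all data distributions and classifiers is exactly
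\[
e^{-\eps^2/\sigma^2}\,\E\exp\Big(-\frac{\sqrt2\,\eps}{\sigma}\max_{y\le k}Z_y\Big),\qquad Z\sim N(0,I_k),
\]
once the dimension is large enough in terms of $k$. We also characterize every attainable vector of class accuracies. The average is maximized by giving up classes entirely, and the best average exceeds the best worst-class accuracy by a factor tending to $e^{2\eps^2/\sigma^2}$ as $k$ grows. These results follow from our main theorem, a sharp Gaussian concentration inequality for any number of sets: simplicial cones are extremal among $k$ sets at pairwise distance $r$. For $k=2$ this is the Borell--Sudakov--Tsirelson inequality. As $r\to0$ it yields the Gaussian multi-bubble inequality of Milman and Neeman.
\end{abstract}

\section{Introduction}

Adversarial training \citep{madry} does not protect all classes equally. \citet{pethick} report an average robust accuracy of 51\% on CIFAR10, against 23\% for the weakest class. On CIFAR100 the two numbers are 28\% and 0\%. Their method, class focused online learning (CFOL), optimizes for the weakest class and raises it to 32\% and 4\% respectively, at some cost to the average.

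The analysis of CFOL starts from a mistake bound, so it presupposes that every class can be made robust. This leaves open how robust the weakest class can be, how the answer depends on the number of classes, and whether the loss in the average is inherent. The guarantee also concerns an ensemble, while the experiments use one model.

These questions are geometric. The regions on which a classifier robustly predicts different labels lie at distance at least $2\eps$ from each other. We therefore need to know how large $k$ mutually distant sets can be. In Gaussian space the answer is classical for two sets. For more sets it is known in the limit of vanishing distance, where it is the multi-bubble theorem \citep{mn}. We give the answer for every $k$ and every distance.

Our contributions are as follows:
\begin{itemize}
\item We prove that simplicial cones are extremal among separated sets in Gaussian space, for equal and unequal measures (Theorem~\ref{thm:main}). The proof needs no regularity theory for the extremal sets.
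\item We characterize the attainable class-wise robust accuracies in the Gaussian latent model. This gives the exact worst-class limit and its trade-off with the average (Theorems~\ref{thm:region} and~\ref{thm:avg}).
\item For equidistant Gaussian classes we find a worst-class optimal classifier at every radius, and the exact radius beyond which an ensemble is necessary (Theorem~\ref{thm:gmm}).
\end{itemize}

\section{Related work}

\paragraph{Class-wise robustness}
\citet{xu} and \citet{ma} explain the disparity through linear classifiers on two Gaussian classes. Optimal robust classifiers for Gaussian data have been studied for two classes \citep{bhagoji} and for three collinear classes \citep{dobriban}. The latter work already observes that a class may be dropped. \citet{trillos} and \citet{dai} express the optimal multiclass average risk as a transport problem and a linear program, respectively. They allow predictions whose randomness is hidden from the attacker, which makes the problem convex. The problem for a deterministic model is not convex.

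\paragraph{Limits from concentration}
Concentration of measure restricts the robustness of every classifier \citep{fawzi,mahloujifar,dohmatob}. We use the model of \citet{fawzi}, who apply Gaussian isoperimetry to one decision region at a time. In our setting their argument gives
\begin{equation}\label{eq:old}
\min_y\acc_y\le k\,\Phi\big(\Phi^{-1}(1/k)-\eps/\sigma\big).
\end{equation}
This is tight for $k=2$. For larger $k$ it ignores that the regions cannot all be half-spaces.

\paragraph{Isoperimetry for several sets}
The largest mutual distance between $k$ sets of given measures is the separation distance of \citet{gromov}. Its Gaussian value for $k=2$ follows from \citet{borell} and \citet{st}. For general $k$ there are bounds in terms of eigenvalues \citep{cgy,gh}. We are not aware of an earlier sharp Gaussian result with $k\ge3$ and positive distance. The analogous statement for noise stability is false when the measures are unequal \citep{hmn}.

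The closest work is \citet{mn}, who show that simplicial partitions minimize Gaussian perimeter. We take three ideas from them: comparing second variations with those of the cones through graph Laplacians and their traces, finding a direction along which an extremizer is constant, and averaging second variations over the cells. They justify these steps through the regularity theory of minimizing clusters. We instead smooth the problem, use optimal transport, and exploit a bound on corner angles that comes from the positive distance.

\section{Problem formulation and preliminaries}

\paragraph{Notation}
We write $\gamma$ for the standard Gaussian measure on $\R^n$ and $|\cdot|$ for the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Sets are \emph{$r$-separated} if points of different sets are at Euclidean distance at least $r$. Throughout, $Z\sim N(0,I_k)$ and $\xi_{ij}=(Z_i-Z_j)/\sqrt2$. For $v\in\R^k$ we put $v_{ij}=v_i-v_j$.

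Fix a norm $\|\cdot\|$ on $\R^d$ and a radius $\eps>0$. A Borel classifier $h:\R^d\to[k]$ has robust regions and class-wise robust accuracies
\[
R_y=\{x: h(x')=y\text{ whenever }\|x'-x\|\le\eps\},\qquad \acc_y(h)=\Pp(x\in R_y\mid y).
\]
The regions are universally measurable. Points of different regions are more than $2\eps$ apart, since otherwise their midpoint would receive two labels.

\begin{assumption}\label{asm}
The input has the law of $G(X)$, where $X\sim\gamma$ on some $\R^n$ and $\|G(z)-G(z')\|\le\sigma|z-z'|$ for all $z,z'$. The classes have probabilities $\omega_y>0$. The dependence of the label on the input is arbitrary.
\end{assumption}

The candidates for extremality are the cones $\{\xi_{ij}+b_{ij}\ge s/2\ \forall j\ne i\}$, where $b\in\R^k$. Their measures are
\[
m_i(b,s)=\Pp(\xi_{ij}+b_{ij}\ge s/2\ \ \forall j\ne i),\qquad
\Lambda_k(s)=m_i(0,s)=\int\Phi(z-s/\sqrt2)^{k-1}\varphi(z)\,dz.
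\]
For $s>0$ the cones are $s$-separated. They depend only on the component of $Z$ orthogonal to $\mathbf 1$, so they can be realized in dimension $k-1$.

\section{Results}

\subsection{A sharp separation inequality}

Consider a family of $r$-separated sets that cannot be improved. We expect each piece of the boundary of a set to face another set at distance exactly $r$. Suppose a corner of $A_i$ faces both $A_j$ and $A_l$. The two facing points are themselves at least $r$ apart, so the two normals at the corner make an angle of at least $60^\circ$. For the cones this angle is exactly $60^\circ$. Our proof turns this local comparison into a global one.

\begin{theorem}\label{thm:main}
Let $k,n\ge1$ and $r>0$, and let $A_1,\dots,A_k\subseteq\R^n$ be $r$-separated Borel sets. For every $b\in\R^k$ there is an $i$ with
\[
\gamma(A_i)\le m_i(b,r).
\]
In particular $\min_i\gamma(A_i)\le\Lambda_k(r)$. If $n\ge k-1$, the cones attain equality for all $i$.
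\end{theorem}

The proof is in Appendix~\ref{app:main}. The remaining theorems are derived from it in Appendix~\ref{app:cons}.

\begin{remark}
The multi-bubble inequality is the derivative of Theorem~\ref{thm:main} at $r=0$. Take a partition into finite unions of polyhedra, with measures $m_i(b,0)$ and Gaussian perimeters $\mathcal P_i$. Let $\mathcal P_i^*$ be the perimeters of the cones. Eroding each cell by $r/2$ gives $r$-separated sets of measure $m_i(b,0)-r\mathcal P_i/2+o(r)$. The Jacobian of $m(\cdot,0)$ has range $\mathbf 1^\perp$. So if $\sum_i\mathcal P_i<\sum_i\mathcal P_i^*$, there is a $v$ such that all these measures exceed $m_i(b+rv,r)$ for small $r$. This contradicts the theorem.
\end{remark}

\subsection{The worst class}

Call a profile $\alpha\in[0,1]^k$ \emph{attainable} if $\acc_y(h)\ge\alpha_y$ for all $y$, for some classifier and some distribution satisfying Assumption~\ref{asm} with the given $\sigma$ and $\omega$.

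\begin{theorem}\label{thm:region}
Let the norm be $\ell_2$ with $d\ge k-1$, or $\ell_\infty$ with $d\ge\binom k2$. A positive profile $\alpha$ is attainable if and only if there is a $b\in\R^k$ with
\[
\omega_y\alpha_y\le m_y(b,2\eps/\sigma)\quad\text{for all }y.
\]
If $\alpha$ has zero entries, the same criterion applies to the remaining classes. The condition is necessary for every norm and dimension. For balanced classes, the largest attainable worst-class accuracy is
\[
W_k=k\Lambda_k(2\eps/\sigma)=e^{-\kappa^2/2}\,\E\,e^{-\kappa\max_yZ_y},\qquad\kappa=\sqrt2\,\eps/\sigma.
\]
\end{theorem}

For fixed $\kappa$ we have $W_k\sim\exp(-\kappa^2/2-\kappa\sqrt{2\log k})$ as $k\to\infty$. The bound \eqref{eq:old} has the same asymptotic form with $\eps/\sigma$ in place of $\kappa$. With many classes, the attacker is thus as strong as \eqref{eq:old} would predict for a radius $\sqrt2$ times larger. At $\eps=\sigma/4$ we have $W_{10}\approx0.56$ and $W_{100}\approx0.39$, whereas \eqref{eq:old} gives $0.63$ and $0.50$.

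\subsection{The trade-off with the average}

Without an attacker every profile is attainable. With one, unequal profiles are easier to attain than equal profiles of the same average.

\begin{theorem}\label{thm:avg}
In the setting of Theorem~\ref{thm:region}, let the classes be balanced.
\begin{enumerate}
\item[(a)] A profile stays attainable when accuracy is moved from one class to another that is at least as accurate, as long as the entries remain in $[0,1]$.
\item[(b)] Let $0\le\alpha_0\le W_k$. Among attainable profiles with all entries at least $\alpha_0$, the average is maximized by a profile with at most one entry outside $\{\alpha_0,1\}$.
\item[(c)] Let $\overline W_k$ be the largest attainable average, and let $j$ be the largest integer with $j\le kW_j$. Then $j/k\le\overline W_k<(j+1)/k$. For fixed $\eps/\sigma$,
\[
\lim_{k\to\infty}\overline W_k/W_k=e^{2\eps^2/\sigma^2}.
\]
\end{enumerate}
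\end{theorem}

In particular, every model whose average exceeds $W_k$ has a class strictly below its average, whichever way it was trained.

\subsection{When one model suffices}

The previous results optimize over the distribution as well as the classifier. Theorem~\ref{thm:main} also solves the problem for a natural fixed distribution. As in \citet{pethick}, the accuracy of an ensemble on a class is the mean of the robust accuracies of its members.

\begin{theorem}\label{thm:gmm}
Let $k\ge2$, let class $y$ have law $N(\mu_y,\sigma^2I)$, and let the norm be $\ell_2$. If $|\mu_y-\mu_{y'}|\le\Delta$ for all $y,y'$, then every classifier satisfies
\[
\min_y\acc_y(h)\le\Lambda_k\big((2\eps-\Delta)/\sigma\big).
\]
If all distances between distinct classes equal $\Delta>0$, the nearest-mean classifier attains this bound. In that case the best worst-class accuracy of an ensemble is $\max\{\Lambda_k((2\eps-\Delta)/\sigma),1/k\}$.
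\end{theorem}

Since $\Lambda_k$ is strictly decreasing and $\Lambda_k(0)=1/k$, one model matches the best ensemble exactly when $2\eps\le\Delta$. The upper bound can also be applied to any group of mutually close classes inside a larger problem.

\section{Conclusion}

We proved a sharp concentration inequality for any number of sets in Gaussian space. It determines the attainable class-wise robust accuracies in the Gaussian latent model, and shows that in this model the conflict between the average and the weakest class is present before any algorithm is chosen. We do not estimate $\sigma$ for image data, and a particular dataset can be much harder than the extremal one. We also leave open the uniqueness of the extremal sets and the sharp bound in dimensions $n<k-1$.

\appendix

\section{Analysis of separated sets}\label{app:main}

\subsection{Preliminaries and notation}

Let $X\sim\gamma$ be independent of $Z$. Expectations of functions on $\R^n$ are taken over $X$. We use three standard facts.
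\begin{enumerate}
\item[(F1)] \emph{Kantorovich--Rubinstein duality} \citep[Ch.~5]{villani}. Let $V$ be bounded, and let $g$ maximize $\E[Vg]$ over $1$-Lipschitz functions. Then $\E V=0$, and there is a measure $\pi$ with marginals $V^+\gamma$ and $V^-\gamma$ such that $g(x)-g(x')=|x-x'|$ for $\pi$-a.e.\ $(x,x')$.
\item[(F2)] \emph{The Ornstein--Uhlenbeck semigroup $T_t$} \citep{bgl}. If $g$ is $1$-Lipschitz, so is $e^tT_tg$. For Lipschitz $V$ and $g$, the right derivative of $\E[V\,T_tg]$ at $t=0$ is $-\E\ip{\nabla V}{\nabla g}$.
\item[(F3)] A nonnegative function on Euclidean space whose Hessian has norm at most $B$ satisfies $|\nabla f|^2\le2Bf$. This follows from Taylor's formula.
\end{enumerate}

For $u\in\R^{k-1}$ define
\[
F(u)=\int\prod_j\Phi(z+\sqrt2u_j)\,\varphi(z)\,dz,\qquad\text{so that}\qquad m_i(b,s)=F\big((b_{ij}-s/2)_{j\ne i}\big).
\]
The function $F$ has bounded derivatives of every order, and
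\begin{equation}\label{eq:F}
F(u)\le\Phi(\min_ju_j),\qquad 0<\partial_jF(u)\le\varphi(u_j),\qquad\partial_j\partial_lF\ge0\quad(j\ne l).
\end{equation}
For symmetric weights $P_{ij}\ge0$, the Laplacian $L_P$ is given by $(L_Pv)_i=\sum_{j\ne i}P_{ij}v_{ij}$.

We first record the properties of the cones. Derivatives of $m$ in the next lemma are with respect to $b$.

\begin{lemma}\label{lm:cones}
Let $s>0$ and $b\in\R^k$.
\begin{enumerate}
\item[(a)] The function $b'\mapsto\sum_ie^{-sb_i}m_i(b',s)$ is minimized at $b'=b$.
\item[(b)] Let $\lambda\in\R^k$ be positive with $\sum_i\lambda_i\nabla m_i(b,s)=0$. Then the matrix $(\lambda_i\partial_jm_i)_{i,j}$ is a Laplacian $L_M$ with positive weights, and $\sum_i\lambda_i\nabla^2m_i=sL_M$.
\item[(c)] Every positive vector $a\in\R^k$ is proportional to $m(b',s)$ for some $b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=s/\sqrt2$ and let $I_b$ be the index maximizing $Z_i+\sqrt2b_i$. Shifting $Z_i$ by $\theta$ gives, for every real $s$,
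\begin{equation}\label{eq:shift}
m_i(b,s)=e^{-\theta^2/2}\,\E\big[e^{-\theta Z_i};\,I_b=i\big].
\end{equation}
With $Y=Z+\sqrt2b$, the function in (a) equals $e^{-\theta^2/2}\E\exp(-\theta Y_{I_{b'}})$. This is smallest when $I_{b'}$ selects the largest $Y_i$, which proves (a).

By (a), $\sum_ie^{-sb_i}\partial_jm_i(b,s)=0$ for all $b$ and $j$. Differentiating in $b_l$ gives
\[
\sum_ie^{-sb_i}\partial_l\partial_jm_i=s\,e^{-sb_l}\partial_jm_l.
\]
So the matrix $(e^{-sb_l}\partial_jm_l)_{l,j}$ is symmetric. Its rows sum to zero and its off-diagonal entries are negative. It is therefore a Laplacian with positive weights, and its kernel is $\R\mathbf 1$. The hypothesis of (b) puts $(\lambda_ie^{sb_i})_i$ in this kernel. Hence $\lambda_i$ is proportional to $e^{-sb_i}$, and (b) follows.

For (c), maximize $\min_im_i(b',s)/a_i$ over $b'\perp\mathbf 1$. This function is positive and tends to zero at infinity, so a maximizer exists. If some ratio there were not minimal, slightly lowering that coordinate of $b'$ would raise all the other ratios, and hence the minimum. So all ratios are equal.
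\end{proof}

\subsection{An extremal counterexample}

We prove Theorem~\ref{thm:main} by induction on $k$, in all dimensions at once. The case $k=1$ is trivial since $m_1=1$. Let $k\ge2$, assume the theorem for fewer sets, and suppose that $r_0$-separated sets satisfy $\gamma(A_i)>m_i(b^0,r_0)$ for all $i$. By adding unused coordinates we may assume $n\ge k+1$. By continuity there are $s_0,\eta>0$ and $\beta>1$ with
\[
\beta s_0<r_0,\qquad\gamma(A_i)\ge m_i(b^0,s_0)+2\eta\quad\text{for all }i.
\]
Fix $K>0$ with $ke^{-K\eta}\le1/2$.

A \emph{configuration} $(g,b,s)$ consists of $b\in\R^k$, $s>0$ and $1$-Lipschitz functions $g_{ij}=-g_{ji}$ on $\R^n$ for $i\ne j$. From now on $r=\beta s$. For a smoothing parameter $\tau>0$ set
\[
f_i(x)=F\Big(\Big(\frac{g_{ij}(x)-r/2}{\tau}\Big)_{j\ne i}\Big),\qquad a_i=\E f_i,\qquad D_i=a_i-m_i(b,s),\qquad J=\sum_ie^{-KD_i}.
\]
Note that $a_i$ is the Gaussian measure of
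\[
B_i=\{g_{ij}(X)+\tau\xi_{ij}\ge r/2\ \ \forall j\ne i\}\subseteq\R^{n+k}.
\]
These sets are $r/\sqrt{1+\tau^2}$-separated, and hence $s$-separated for small $\tau$.

Below, $C$ denotes constants that do not depend on $\tau$, and $o(1)$ refers to $\tau\to0$. A quantity is \emph{negligible} if it is $O(\tau^N)$ for every $N$.

\begin{lemma}\label{lm:exist}
For small $\tau$, the function $J$ has a minimizer with $b\perp\mathbf 1$. At this minimizer $a_i\ge1/C$, $1/C\le s\le C$, $|b|\le C$ and $|g_{ij}(0)|\le C$.
\end{lemma}

\begin{proof}
Take $b=b^0$, $s=s_0$ and $g_{ij}=r_0/2-\operatorname{dist}(\cdot,A_i)$ for $i<j$. Then $g_{ij}\ge r_0/2>r/2$ on $A_i$ for all $j\ne i$, so $f_i\to1$ on $A_i$. Thus $J\le1/2$ for small $\tau$.

Now consider any configuration with $J\le1/2$, normalized so that $b\perp\mathbf 1$. It has $D_i\ge\eta_0:=(\log2)/K$, and so $a_i\ge\eta_0$. Choose $R$ with $\Pp(|X|+|\xi_{ij}|>R)<\eta_0$. Both $B_i$ and $B_j$ meet the event $|X|+|\xi_{ij}|\le R$, which gives $|g_{ij}(0)|+r/2\le R$. Next, $\sum_im_i(b,0)=1$ and \eqref{eq:F} give
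\[
1\ge\sum_ia_i\ge k\eta_0+1-k^2s/2,
\]
so $s$ is bounded below.

If $|b|$ is large, two consecutive sorted entries of $b$ differ by a large amount $\ell$. Let $S$ be the set of indices above this gap, and let $m^S$ denote the cone measures for the classes in $S$ alone. For $i\in S$,
\[
a_i\ge m_i^S(b_S,s)-k\Phi(s/2-\ell)+\eta_0.
\]
For large $\ell$ this contradicts the induction hypothesis applied to $(B_i)_{i\in S}$. So $b$ is bounded. The Arzel\`a--Ascoli theorem and dominated convergence now give a minimizer.
\end{proof}

For each small $\tau$ we fix such a minimizer, and suppress its dependence on $\tau$. Put $\lambda_i=e^{-KD_i}/J\in[1/C,1]$. By Taylor's formula for the exponential, the vector $D'$ of any other configuration satisfies
\begin{equation}\label{eq:opt}
\sum_i\lambda_i(D_i'-D_i)\le C|D'-D|^2.
\end{equation}
Consequently, along a two-sided curve of configurations through the minimizer on which $D$ is smooth,
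\begin{equation}\label{eq:curve}
\sum_i\lambda_i\dot D_i=0,\qquad\sum_i\lambda_i\ddot D_i\le C|\dot D|^2.
\end{equation}

\subsection{First-order conditions}

For $j,l\ne i$ define functions of $x$ by
\[
p_{ij}=\lambda_i\tau^{-1}\partial_jF,\qquad q_{ijl}=\lambda_i\tau^{-2}\partial_j\partial_lF,\qquad V_{ij}=p_{ij}-p_{ji},
\]
where the derivatives of $F$ are evaluated at the same point as in $f_i(x)$. Informally, $p_{ij}$ describes the face of set $i$ that looks at set $j$, and $q_{ijl}$ for $j\ne l$ describes a corner. Put $P_{ij}=\E p_{ij}$, and define a symmetric $k\times k$ matrix $H$ by
\[
v^\top Hv=\sum_i\sum_{j,l\ne i}\E[q_{ijl}]\,v_{ij}v_{il}.
\]

Varying $b$ in \eqref{eq:curve} gives $\sum_i\lambda_i\nabla m_i=0$. Let $L_M$ be the Laplacian provided by Lemma~\ref{lm:cones}(b).

Next replace $g_{ij}$ by $(1-t)g_{ij}+tg'$, where $g'$ is $1$-Lipschitz, and let $t\downarrow0$ in \eqref{eq:opt}. This shows that
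\begin{equation}\label{eq:potential}
g_{ij}\text{ maximizes }\E[V_{ij}g']\text{ over all $1$-Lipschitz }g'.
\end{equation}
By (F1) we have $P_{ij}=P_{ji}$, and we obtain a transport plan $\pi_{ij}$. We take $\pi_{ji}$ to be its transpose. The marginals live on disjoint sets, so $\nu=(x-x')/|x-x'|$ is defined $\pi_{ij}$-a.e. They are also absolutely continuous, so $g_{ij}$ is differentiable at $x$ and at $x'$ for almost every pair. Since $g_{ij}$ has slope one on the segment between them,
\begin{equation}\label{eq:grad}
\nabla g_{ij}(x)=\nabla g_{ij}(x')=\nu\qquad\pi_{ij}\text{-a.e.}
\end{equation}

Finally, vary $s$, which also varies $r=\beta s$. Then \eqref{eq:curve} gives
\begin{equation}\label{eq:trace}
\beta\tr L_P=\tr L_M.
\end{equation}
In particular $P_{ij}\le C$.

The plans let us make precise the idea that faces look at each other from distance $r$. Let $\delta=\tau^{3/4}$. Call a point $x$ \emph{$ij$-matched} if $g_{ij}$ is differentiable at $x$ and
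\[
|\nabla g_{ij}(x)|=1,\qquad|g_{ij}(x)-r/2|\le\delta,\qquad g_{jl}\big(x-r\nabla g_{ij}(x)\big)\ge r/2-3\delta\quad\forall l\ne j.
\]

\begin{lemma}\label{lm:match}
\begin{enumerate}
\item[(a)] The function $p_{ij}-V_{ij}^+=\min\{p_{ij},p_{ji}\}$ is uniformly negligible.
\item[(b)] We have $\int\big||x-x'|-r\big|\,d\pi_{ij}=o(1)$ and $\E[V_{ij}g_{ij}]=rP_{ij}+o(1)$.
\item[(c)] For all $j,l\ne i$, the quantity $\E[|q_{ijl}|;\,X\text{ is not $ij$-matched}]$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_{ij}=\{|g_{ij}-r/2|\le\delta\text{ and }g_{il}\ge r/2-\delta\ \forall l\ne i\}$. By \eqref{eq:F} and (F3),
\[
\partial_jF(u)\le\min\Big\{\varphi(u_j),\,C\sqrt{\Phi(\min_lu_l)}\Big\}.
\]
Since $\delta/\tau=\tau^{-1/4}$, the function $p_{ij}$ is uniformly negligible outside $N_{ij}$. The sets $N_{ij}$ and $N_{ji}$ are disjoint for small $\tau$, which proves (a).

It follows that $\pi_{ij}$ has mass $P_{ij}+o(1)$, and that the complement of $N_{ij}\times N_{ji}$ has negligible mass. On $N_{ij}\times N_{ji}$, the distance $|x-x'|=g_{ij}(x)-g_{ij}(x')$ is within $2\delta$ of $r$. The complement contributes negligibly to the integral in (b), by Cauchy--Schwarz and $\int(1+|x|^2+|x'|^2)\,d\pi_{ij}\le C/\tau$. Together with $\E[V_{ij}g_{ij}]=\int|x-x'|\,d\pi_{ij}$, this proves (b).

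By \eqref{eq:grad}, for almost every pair in $N_{ij}\times N_{ji}$ the point $x-r\nabla g_{ij}(x)$ is within $2\delta$ of $x'$. So $x$ is $ij$-matched. By (a), $\E[p_{ij};\,X\text{ is not $ij$-matched}]$ is therefore negligible. Applying (F3) to $\partial_jF$ gives $|q_{ijl}|\le C\tau^{-2}\sqrt{p_{ij}}$, and (c) follows from Cauchy--Schwarz.
\end{proof}

\subsection{Second-order conditions}

For the cones, the Hessian in $b$ is $sL_M$. We will show that the minimizer obeys the same relation, namely $H=rL_P+o(1)$. We bound the trace of $H$ from below and the matrix from above. The lower bound is where the $60^\circ$ angle enters.

\begin{lemma}\label{lm:lower}
$\tr H\ge r\tr L_P-o(1)$.
\end{lemma}

\begin{proof}
Use $g'=e^tT_tg_{ij}$ in \eqref{eq:potential} and differentiate at $t=0$. By (F2),
\[
\E\ip{\nabla V_{ij}}{\nabla g_{ij}}\ge\E[V_{ij}g_{ij}].
\]
Write $c_{ijl}=\ip{\nabla g_{ij}}{\nabla g_{il}}$. Summing over $i<j$, with $\nabla p_{ij}=\sum_lq_{ijl}\nabla g_{il}$ and Lemma~\ref{lm:match}(b), gives
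\[
\sum_i\sum_{j,l\ne i}\E[q_{ijl}c_{ijl}]\ge\tfrac r2\tr L_P-o(1).
\]
If we replace $c_{ijj}$ by $1$, and $c_{ijl}$ by $1/2$ for $j\ne l$, the left side becomes $\frac12\tr H$. It suffices to show that these replacements lose at most $o(1)$.

By Lemma~\ref{lm:match}(c) we may restrict each term to points that are both $ij$-matched and $il$-matched. There $c_{ijj}=1$. For $j\ne l$,
\[
g_{jl}(x-r\nabla g_{ij}(x))\ge r/2-3\delta,\qquad g_{jl}(x-r\nabla g_{il}(x))\le-r/2+3\delta.
\]
Hence $|\nabla g_{ij}-\nabla g_{il}|\ge1-6\delta/r$, which gives $c_{ijl}\le1/2+6\delta/r$. Let $U$ be the set of these points at which $c_{ijl}>1/2$. Since $0\le q_{ijl}\le C\tau^{-2}$, the loss is at most $C\tau^{-2}\delta\,\gamma(U)$. We claim that $\gamma(U)\le C\delta^2$. This makes the loss $O(\tau^{1/4})$ and completes the proof.

Let $x$ and $x+e$ be $ij$-matched. Then $g_{ij}(x+e)\ge r/2-\delta$ and $g_{ij}(x-r\nabla g_{ij}(x))\le-r/2+3\delta$, so $|e+r\nabla g_{ij}(x)|\ge r-4\delta$. Squaring, and then exchanging the two points, gives
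\begin{equation}\label{eq:thin}
\ip e{\nabla g_{ij}(x)}\ge-4\delta-\frac{|e|^2}{2r},\qquad\ip e{\nabla g_{ij}(x+e)}\le4\delta+\frac{|e|^2}{2r}.
\end{equation}
The same holds with $l$ in place of $j$.

Tile $\R^n$ by cubes of diameter $r/10$. Split the part of $U$ in each cube into at most $C$ Borel pieces, on each of which both gradients vary by at most $1/10$. In a nonempty piece, let $\nu_1,\nu_2$ be the two gradients at one fixed point. For small $\tau$ we have $1/2<\ip{\nu_1}{\nu_2}\le3/5$. If two points of the piece differ by $e\in\operatorname{span}(\nu_1,\nu_2)$, then \eqref{eq:thin} gives
\[
0.4|e|\le\max\{|\ip e{\nu_1}|,|\ip e{\nu_2}|\}\le4\delta+0.15|e|.
\]
So $|e|\le16\delta$. By Fubini's theorem the piece has volume at most $C\delta^2$. The maxima of the Gaussian density over the cubes have a bounded sum, which proves the claim.
\end{proof}

The remaining lemmas use the curve $g_{ij}(x+tw)-tv_{ij}$, where $w\in\R^n$ and $v\in\R^k$. Translating the argument amounts to multiplying the Gaussian density by $e^{t\ip wx-t^2|w|^2/2}$, so $a$ is smooth in $t$. At $t=0$,
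\begin{align}
\lambda_i\dot a_i&=\sum_{j\ne i}\E\big[p_{ij}(\partial_wg_{ij}-v_{ij})\big],\label{eq:first}\\
\sum_i\lambda_i\ddot a_i&=\sum_{i<j}\E\big[V_{ij}\ip wX(\partial_wg_{ij}-2v_{ij})\big]+v^\top Hv\notag\\
&=\sum_{i<j}\int|x-x'|\big(\ip\nu w^2-2v_{ij}\ip\nu w\big)\,d\pi_{ij}+v^\top Hv.\label{eq:second}
\end{align}
The second line uses the Gaussian integration by parts $\E[f_i\cdot(\ip wX^2-|w|^2)]=\E[\ip wX\partial_wf_i]$. The third uses the marginals of $\pi_{ij}$ and \eqref{eq:grad}.

\begin{lemma}\label{lm:upper}
Uniformly over unit vectors $v$, we have $v^\top Hv\le r\,v^\top L_Pv+o(1)$. Consequently $H-rL_P\to0$.
\end{lemma}

\begin{proof}
We first find a direction that the minimizer almost does not use. Take $v=0$ in \eqref{eq:first}. Since $n>k$, there is a unit vector $w$ with $\dot a=0$. By \eqref{eq:curve} and \eqref{eq:second},
\[
\sum_{i<j}\int|x-x'|\ip\nu w^2\,d\pi_{ij}\le0.
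\]
By \eqref{eq:grad}, $\partial_wg_{ij}=0$ almost everywhere on $\{V_{ij}\ne0\}$. On $\{V_{ij}=0\}$, the function $p_{ij}$ is negligible by Lemma~\ref{lm:match}(a). So $\|\partial_wf_i\|_\infty$ is negligible.

We now use this direction as fresh noise. Write $x=x^\perp+\ip wxw$. For a unit vector $v$, $z\in\R$ and $0\le t\le1/4$, define
\[
g_{ij}^{z,t}(x)=\sqrt{1-tv_{ij}^2}\;g_{ij}(x^\perp+zw)+\sqrt t\,v_{ij}\ip wx.
\]
These functions are antisymmetric. They are $1$-Lipschitz because the two terms have orthogonal gradients. Let $a^{z,t}$ be the corresponding vector $a$, with $b$ and $s$ unchanged, and let $z$ be standard normal. Then $\E_za^{z,0}=a$, and $|a^{z,0}-a|/(1+|z|)$ is uniformly negligible.

Expand $F$ to second order. The term of order $\sqrt t$ has mean zero, since $\ip wX$ is independent of $X^\perp$. The moments of $g_{ij}(X)$ are bounded by Lemma~\ref{lm:exist}. For $t\le\tau^2$ we obtain
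\[
\E_z\sum_i\lambda_i(a_i^{z,t}-a_i)=\frac t2\Big(v^\top Hv-\sum_{i<j}v_{ij}^2\,\E[V_{ij}g_{ij}]\Big)+O(t^{3/2}\tau^{-3}),
\]
while $\E_z|a^{z,t}-a|^2$ is at most $Ct^2\tau^{-4}$ plus a negligible term. Apply \eqref{eq:opt} for each $z$, average over $z$, and take $t=\tau^8$. The expression in parentheses is then at most $C\tau$. Lemma~\ref{lm:match}(b) gives the first claim.

All eigenvalues of $H-rL_P$ are thus at most $o(1)$. By Lemma~\ref{lm:lower} their sum is at least $-o(1)$, so they all tend to zero.
\end{proof}

Pass to a sequence $\tau\to0$ along which $b$, $s$, $\lambda$, $P$ and the moments $\int\nu\,d\pi_{ij}$ and $\int\nu\nu^\top d\pi_{ij}$ converge, and along which each $f_i$ converges weak-$*$ in $L^\infty$. We mark limits with a star. By Lemma~\ref{lm:exist}, $s^*>0$, the weights $M^*_{ij}$ are positive, and $\E f_i^*>0$.

\begin{lemma}\label{lm:conn}
The graph on $[k]$ whose edges are the pairs with $P^*_{ij}>0$ is connected.
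\end{lemma}

\begin{proof}
We first show that each face has a constant normal in the limit. Consider the positive semidefinite quadratic form
\[
Q(w,v)=\lim\sum_{i<j}\int(\ip\nu w-v_{ij})^2\,d\pi_{ij}.
\]
A minimizer of $Q(w,\cdot)$ can be chosen linearly in $w$. Write it as $v_i=\ip{u_i}w$, where $u_i\in\R^n$. By Lemma~\ref{lm:match}(a) and \eqref{eq:grad}, the right side of \eqref{eq:first} tends to $-\frac12\partial Q/\partial v_i$, which vanishes for this $v$. By Lemmas~\ref{lm:match}(b) and~\ref{lm:upper}, \eqref{eq:second} tends to $r^*Q(w,v)$. So \eqref{eq:curve} forces $Q(w,v)=0$. By Cauchy--Schwarz, for every $w$,
\begin{equation}\label{eq:mono}
\lambda_i\partial_wf_i=\sum_{j\ne i}p_{ij}\,\partial_wg_{ij}=\sum_{j\ne i}p_{ij}\ip{u_i-u_j}w+o(1)\quad\text{in }L^1(\gamma).
\end{equation}

Suppose that $[k]$ splits into nonempty sets $S$ and $S'$ with no edge between them. For $i\in S$ and $i'\in S'$, consider the set of $w$ for which $i$ maximizes $\ip{u_j}w$ over $j\in S$ and $i'$ maximizes it over $j\in S'$. These finitely many closed convex cones cover $\R^n$. So for some pair $(i,i')$ the cone, call it $\Gamma$, has nonempty interior.

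For $w\in\Gamma$, the terms of \eqref{eq:mono} with $j\in S$ are nonnegative, and those with $j\in S'$ tend to zero in $L^1(\gamma)$. Let $\chi$ be a sm$\mbox{}$ooth probability density supported in the ball of radius $r^*/8$. Then the convolution $\chi*f_i^*$ is nondecreasing along every direction of $\Gamma$. It is positive at some point, hence on a translate of $\Gamma$. The same holds for $\chi*f_{i'}^*$. Any two translates of $\Gamma$ meet, so both functions are positive at a common point.

On the other hand, if $|x-x'|\le r/2$ then $g_{ii'}(x)+g_{i'i}(x')\le r/2$. One of the two terms is at most $r/4$, and so
\[
f_i(x)f_{i'}(x')\le\Phi(-r/(4\tau))\to0.
\]
Hence $(\chi*f_i^*)(\chi*f_{i'}^*)=0$ everywhere, which is a contradiction.
\end{proof}

It remains to compare the two Laplacians.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the minimum of $v^\top L_{P^*}v/v^\top L_{M^*}v$ over nonzero $v\perp\mathbf 1$, and let $v$ attain it. Then $L_{P^*}\succeq\rho L_{M^*}$ and $L_{P^*}v=\rho L_{M^*}v$. By Lemma~\ref{lm:conn}, $\rho>0$.

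Consider the curve $(g_{ij}+tv_{ij},\,b+t\rho v,\,s)$. By Lemma~\ref{lm:cones}(b),
\[
\lambda_i\dot D_i=(L_Pv-\rho L_Mv)_i\to0,\qquad\sum_i\lambda_i\ddot D_i=v^\top Hv-s\rho^2\,v^\top L_Mv.
\]
By Lemma~\ref{lm:upper} and $r=\beta s$, the second expression tends to $s^*\rho(\beta-\rho)\,v^\top L_{M^*}v$. By \eqref{eq:curve} this limit is nonpositive, so $\rho\ge\beta$. Taking traces and using \eqref{eq:trace},
\[
\beta^{-1}\tr L_{M^*}=\tr L_{P^*}\ge\beta\tr L_{M^*}>0.
\]
This is impossible since $\beta>1$. The assumed counterexample does not exist, and the induction is complete.
\end{proof}

\section{Consequences for robust accuracy}\label{app:cons}

In the first two proofs $r=2\eps/\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Discard the classes with $\alpha_y=0$. By Lemma~\ref{lm:cones}(c) there are $b$ and $c>0$ with $m_y(b,r)=c\,\omega_y\alpha_y$ for all remaining $y$. If $\alpha$ is attainable, the closures of the sets $G^{-1}(R_y)$ are $r$-separated and have measures at least $\omega_y\alpha_y$. Theorem~\ref{thm:main} then gives $c\ge1$, which proves necessity.

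For sufficiency, give the label $y$ to a subset of the $y$th cone of measure $\omega_y\alpha_y$. Label the rest of the latent space so that the class probabilities are $\omega$. For $\ell_2$, let $G(Z)$ be $\sigma$ times the projection of $Z$ onto $\mathbf 1^\perp$. For $\ell_\infty$, let $G(Z)=\sigma(\xi_{ij})_{i<j}$. Pad with zeros if needed. In both cases $G$ is $\sigma$-Lipschitz, and $\sigma\xi_{ij}=\ell_{ij}(G(Z))$ for linear functionals $\ell_{ij}=-\ell_{ji}$ of dual norm one. Predict $y$ when $\ell_{yj}(x)+\sigma b_{yj}>0$ for all $j\ne y$, and predict a fixed label if no such $y$ exists. This classifier robustly predicts $y$ on the image of the interior of the $y$th cone.

For balanced classes, Theorem~\ref{thm:main} with $b=0$ bounds the worst class by $k\Lambda_k(r)$, and the construction attains this value. The formula for $W_k$ is the sum of \eqref{eq:shift} over $i$ at $b=0$.
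\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
By Theorem~\ref{thm:main} and the previous proof, a positive profile is unattainable exactly when $\alpha/k>m(b',r)$ in every entry for some $b'$. This is an open condition. Applying it on the support of a limit profile shows that the attainable set is closed.

(a) Let $\alpha$ be attainable and discard its zero entries. Let $\alpha'$ be the profile after the move. By closedness we may assume that $\alpha'$ is positive. Let $\alpha''$ be $\alpha'$ with the two affected entries exchanged. Then $\alpha$ is a convex combination of $\alpha'$ and $\alpha''$.

Choose $b$ with $\alpha/k\le m(b,r)$ and put $\lambda_y=e^{-rb_y}$. If $\alpha'$ were unattainable, with witness $b'$, then Lemma~\ref{lm:cones}(a) would give
\[
\ip\lambda{\alpha'}/k>\ip\lambda{m(b',r)}\ge\ip\lambda{m(b,r)}\ge\ip\lambda\alpha/k.
\]
By symmetry $\alpha''$ would also be unattainable and would satisfy the same strict inequality. This contradicts the convex combination.

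(b) A maximizer exists by compactness. While two of its entries lie strictly between $\alpha_0$ and $1$, apply (a) to them until one reaches an endpoint.

(c) A profile with $j'$ ones and all other entries zero is attainable if and only if $1/k\le\Lambda_{j'}(r)=W_{j'}/j'$. Together with (b) for $\alpha_0=0$, this gives the bounds on $\overline W_k$.

The variables $\max_{y\le k}Z_y-\sqrt{2\log k}$ tend to zero in probability and are uniformly sub-Gaussian. Hence
\[
W_k\sim\exp\big(-\kappa^2/2-\kappa\sqrt{2\log k}\big).
\]
As $k\to\infty$ we have $j\to\infty$. The inequalities $j\le kW_j$ and $j+1>kW_{j+1}$ then give $\overline W_k\sim j/k\sim W_j$. It follows that $\log k=\log j+\kappa\sqrt{2\log j}+O(1)$, so $\sqrt{2\log k}-\sqrt{2\log j}\to\kappa$. Therefore $W_j/W_k\to e^{\kappa^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
Let $s=(2\eps-\Delta)/\sigma$. If $s>0$, the sets $(R_y-\mu_y)/\sigma$ are $s$-separated and have measures $\acc_y(h)$. Theorem~\ref{thm:main}, applied to their closures, gives the bound. Disjointness also gives $\sum_y\acc_y(h)\le1$.

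Now let $s\le0$ and put $c=2\eps/\Delta$. The sets $R_y-c\mu_y$ are disjoint, because any two are shifted relative to each other by at most $2\eps$. With $u_y=(1-c)\mu_y/\sigma$, this gives
\[
\sum_y\acc_y(h)\le\E\max_ye^{\ip{u_y}X-|u_y|^2/2},\qquad|u_i-u_j|\le|s|.
\]
We compare with the regular simplex by the interpolation of \citet{kahane}. For $t\in[0,1]$ let
\[
Y_y=\sqrt{1-t}\,\ip{u_y}X+\sqrt t\,|s|Z_y/\sqrt2,\qquad U_y=e^{Y_y-\operatorname{Var}(Y_y)/2},\qquad f(U)=\|U\|_p,
\]
where $2\le p<\infty$. The symmetric matrix $B_{ij}=U_iU_j\partial_i\partial_jf(U)$ has zero row sums by homogeneity, and its off-diagonal entries are nonpositive. Gaussian integration by parts gives
\[
\frac d{dt}\E f(U)=\frac12\sum_{i,j}\Big(\frac d{dt}\operatorname{Cov}(Y_i,Y_j)\Big)\E B_{ij}=-\frac14\sum_{i\ne j}\big(s^2-|u_i-u_j|^2\big)\E B_{ij}\ge0.
\]
Letting $p\to\infty$ and using \eqref{eq:shift} yields $\sum_y\acc_y(h)\le k\Lambda_k(s)$.

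For equidistant means, the signed distances from an example of class $y$ to the $k-1$ bisectors have the joint law of $(\Delta/2+\sigma\xi_{yj})_{j\ne y}$. So the nearest-mean classifier has robust accuracy $\Lambda_k(s)$ on every class. Both bounds on $\sum_y\acc_y$ pass to ensembles by linearity. The value $1/k$ is attained by the ensemble of the $k$ constant classifiers.
\end{proof}

\end{document}
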